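# Shared Stochastic Averaging for Reweighted Empirical Problems with Application to Network Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrange multipliers learned from $N$ historical samples are rarely computed just once. Cross-validation, the bootstrap and what-if planning each call for $M$ versions of the empirical dual problem, with reweighted samples or shifted loads. This paper asks how many per-sample gradients the whole family requires. We assume smooth samples, strongly concave problems with condition number $\kappa$, and weights whose effective sample size is a constant fraction of $N$.

The answer is governed by a geometric quantity $\mathcal N_k$: the largest sum of singular values beyond the $k$th that the matrix of solutions can have after a nonexpansive, possibly nonlinear, map. For budgets $Q$ at least of order $N+\kappa^2M$, an algorithm that is not told this geometry uses $\mathcal O(Q)$ gradients per stage, and its mean-square error falls geometrically to $\mathcal O(\kappa^2\mathcal N_{Q/N}^2/(MQ))$. Conversely, let $\kappa\ge4$ and fix any geometry and any such weights. With suitable load shifts, there are high-dimensional instances of nearly that geometry on which every randomized algorithm using $Q$ gradients has worst-case mean-square error $\Omega(\kappa^2\mathcal N_{\mathcal O(Q/N)}^2/(MQ))$. For quadratic problems, both bounds hold with the ordinary singular values of the solution matrix.

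## I. Introduction

Data centers, wireless systems and power grids are often controlled through prices. The Lagrange multipliers of their long-term constraints reduce scheduling to one small optimization per slot [1]. These multipliers can be learned from past network states, which shortens queues and transients [2]–[4]. In particular, Chen, Mokhtari, Wang, Ribeiro and Giannakis [3] treat the empirical dual as a finite sum and maximize it with SAGA [5]. Each gradient there is the outcome of a scheduling program, so the number of gradients is the natural measure of work.

The online method of [3], like the adaptive-sample-size method of [6], solves many related problems for little more than the price of one. It does so for a particular family, namely growing data sets. An operator meets many other families: leaving out samples to validate the prices, resampling to obtain error bars, or sweeping over demand forecasts. This raises the question of how much work an arbitrary family can share, and what determines it.

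For a single finite sum, the complexity is well understood [5], [7]–[9]. The results we know for families address one structure at a time. Prefix families are studied in [10], with a gap between the upper bound and a lower bound for a restricted class of methods. Cross-validation can be organized along a tree [11], and reweighted solutions can be approximated by influence functions [12]. The closest complexity theory concerns parametric integration over a cube, for which multilevel Monte Carlo was shown to be essentially optimal [13]. None of these works gives matching bounds for a general family of optimization problems.

We give such bounds for smooth, strongly concave families whose weights have effective sample size of order $N$, at budgets at least of order $N+\kappa^2M$. The contributions are as follows.

- **c1)** We introduce a nonlinear analogue $\mathcal N_k$ of the tail nuclear norm. Up to constants in its value and in $k$, it equals the cost of the cheapest way to connect all solutions to $k$ of them by flows (Lemma 2).
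- **c2)** We turn these flows into a gradient estimator shared by all problems. The resulting algorithm adapts to the unknown $\mathcal N_k$ of the solutions (Theorem 1).
- **c3)** For every configuration of solutions, we prove a matching lower bound against all randomized first-order algorithms, in high dimension and for $\kappa\ge4$ (Theorem 2). Up to an additive $\mathcal O(N+\kappa^2M)$, this determines the gradient complexity within a logarithmic factor, and within a constant factor in a wide regime (Corollary 1). For quadratic problems, the ordinary tail nuclear norm takes the place of $\mathcal N_k$ (Theorem 3).

*Outline.* Section II recalls the network model, and Section III formulates the problem. Section IV develops the algorithm, and Section V analyzes it. Examples appear in Section VI and conclusions in Section VII. Proofs are in the Appendix.

*Notation.* The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For matrices, $\|\cdot\|$ is the operator norm, and $s_1\ge s_2\ge\cdots$ are the singular values. A *configuration* is a matrix $Y=[y_1,\dots,y_M]$, viewed as $M$ points of a Euclidean space. Projection onto $\mathcal K$ is $\Pi_{\mathcal K}$, and $\asymp$ means equality up to constant factors.

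## II. Network Modeling Preliminaries

We use the model of [3]. In slot $t$, a random state determines a cost function $\Psi_t$ and an arrival vector $c_t$. The controller picks an allocation $x_t$ in a convex set $\mathcal X$, and the queues evolve as $q_{t+1}=[q_t+Ax_t+c_t]^+$.

The $n$th historical state contributes the concave function

$$\mathcal D_n(\lambda):=\min_{x\in\mathcal X}\ \Psi_n(x)+\lambda^\top(Ax+c_n).\tag{1}$$

If $\Psi_n$ is strongly convex, then $\nabla\mathcal D_n(\lambda)=Ax_n(\lambda)+c_n$ is Lipschitz, where $x_n(\lambda)$ attains (1). The learned prices maximize the average of $\mathcal D_1,\dots,\mathcal D_N$.

Only concavity and smoothness are used below. The results therefore apply to empirical risk minimization in general, with losses $-\mathcal D_n$.

## III. Motivating Application: Pricing Many Scenarios

### A. Scenario duals

A *scenario* $j\in\{1,\dots,M\}$ consists of a probability vector $w_j\in\mathbb R^N$ and a shift $\theta_j\in\mathbb R^d$. Its prices are

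$$\lambda_j^*:=\arg\max_{\lambda\in\mathcal K}\ \hat{\mathcal D}_j(\lambda),\qquad \hat{\mathcal D}_j(\lambda):=\sum_{n=1}^Nw_{jn}\mathcal D_n(\lambda)+\theta_j^\top\lambda,\tag{2}$$

where $\mathcal K\subseteq\mathbb R^d$ is closed and convex. The weights describe held-out, resampled or discounted data. By (1), the shift describes an extra load $\theta_j$ in every slot. Write $\Lambda^*:=[\lambda_1^*,\dots,\lambda_M^*]$.

### B. Solvers and their error

A *solver* is a possibly randomized algorithm that knows the scenarios, the set $\mathcal K$, and the constants in the assumptions below. In one *call*, it chooses $n$ and $\lambda\in\mathbb R^d$, and receives $\mathcal D_n(\lambda)$ and $\nabla\mathcal D_n(\lambda)$. Memory and all other computation are free. The error of its output $\hat\Lambda$ is

$$\operatorname{err}:=\Big(\frac1M\,\mathbb E\|\hat\Lambda-\Lambda^*\|_F^2\Big)^{1/2}.$$

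For comparison, one pass over the data for each scenario takes $MN$ calls.

## IV. Shared Stochastic Averaging

The following assumptions hold throughout. The samples need not be random.

**(as1)** *Each $\mathcal D_n$ is concave, with $L$-Lipschitz gradient.*

**(as2)** *Each $\hat{\mathcal D}_j$ is $\epsilon$-strongly concave on $\mathcal K$. We put $\kappa:=L/\epsilon\ge1$.*

**(as3)** *There is a $B\ge1$ with $\|w_j\|^2\le B/N$ for all $j$.*

Assumption (as2) can be enforced by a ridge penalty, as in [3]. Assumption (as3) says that every scenario has effective sample size at least $N/B$. Cross-validation with equal folds has $B\le2$, and bootstrap weights satisfy $N\,\mathbb E\|w_j\|^2<2$.

### A. Measuring a configuration

For a matrix $\Phi$, let

$$\mathcal T_k(\Phi):=\sum_{i>k}s_i(\Phi)=\min_{\operatorname{rank}Z\le k}\|\Phi-Z\|_*,\tag{3}$$

where the equality is the Eckart–Young–Mirsky theorem. For a configuration $Y$ and an integer $k\ge1$, define

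$$\mathcal N_k(Y):=\sup\big\{\mathcal T_k([\phi_1,\dots,\phi_M]):\ \|\phi_j-\phi_l\|\le\|y_j-y_l\|\ \ \forall j,l\big\}.\tag{4}$$

It suffices to take $\phi_j\in\mathbb R^M$. Thus $\mathcal N_k(Y)$ measures how far from rank $k$ the configuration can be bent without being stretched. It is nonincreasing in $k$ and vanishes for $k\ge M$.

**Lemma 1.**

*(a) If $\|y_j'-y_l'\|\le a\|y_j-y_l\|$ for all $j,l$, then $\mathcal N_k(Y')\le a\,\mathcal N_k(Y)$.*

*(b) For configurations in the same space, $\mathcal N_k(Y')\le\mathcal N_k(Y)+\sqrt M\,\|Y'-Y\|_F$.*

*Proof.* Part (a) follows from (4). For (b), let $\Phi'$ be feasible for $Y'$. Kirszbraun's theorem [14] says that a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Extend $y_j'\mapsto\phi_j'$, and let $\phi_j$ be the image of $y_j$. Then $\Phi$ is feasible for $Y$, and

$$\|\Phi'-\Phi\|_*\le\sum_j\|y_j'-y_j\|\le\sqrt M\,\|Y'-Y\|_F .$$

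The claim follows from (3). ∎

We next describe how gradients are shared. For each pair $e=(e^+,e^-)$ of scenarios with $e^+<e^-$, let $b_e\in\mathbb R^M$ have entry $+1$ at $e^+$, entry $-1$ at $e^-$, and zeros elsewhere. A *plan* with *anchor set* $S\subseteq\{1,\dots,M\}$ is an identity

$$I_M=P+\sum_ea_eb_e^\top,\tag{5}$$

where $a_e\in\mathbb R^M$ and the columns of $P$ outside $S$ vanish. Its cost on $Y$ is

$$\operatorname{cost}:=\sum_e\|a_e\|\,d_e,\qquad d_e:=\|y_{e^+}-y_{e^-}\|.$$

For fixed $j$, the numbers $a_e(j)$ form a unit flow from the anchors to $j$. Flows that use the same edge share its cost, because they are combined in the Euclidean norm.

**Lemma 2.** *Every plan with at most $k$ anchors costs at least $\mathcal N_k(Y)$. Some plan with at most $4k$ anchors costs at most $\sqrt2\,\mathcal N_k(Y)$.*

*Proof.* See Appendix A. ∎

### B. The algorithm

Let $\bar\Lambda$ be the current iterates, and fix a plan. Applying row $j$ of (5) to the gradients of sample $n$ gives

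$$\nabla\mathcal D_n(\bar\lambda_j)=\sum_{l\in S}P_{jl}\nabla\mathcal D_n(\bar\lambda_l)+\sum_ea_e(j)\,\Delta_{n,e},\tag{6}$$

where $\Delta_{n,e}:=\nabla\mathcal D_n(\bar\lambda_{e^+})-\nabla\mathcal D_n(\bar\lambda_{e^-})$.

We compute the first sum exactly and sample the second. Draw $Q$ independent pairs $(n_t,e_t)$. The index $n_t$ is uniform, and independently $e_t=e$ with probability $p_e:=\|a_e\|d_e/\operatorname{cost}$, where lengths are measured on $\bar\Lambda$. For every $j$, put

$$g_j:=\theta_j+\sum_nw_{jn}\sum_{l\in S}P_{jl}\nabla\mathcal D_n(\bar\lambda_l)+\frac1Q\sum_{t=1}^Q\frac{Nw_{jn_t}\,a_{e_t}(j)}{p_{e_t}}\,\Delta_{n_t,e_t}.\tag{7}$$

The last sum is omitted if the cost is zero. The same calls serve all $M$ scenarios.

> **Algorithm 1: Shared stochastic averaging**
>
> **Input:** integer budget $Q$, number of stages $p$, and a configuration $\Lambda^0$ in $\mathcal K$. Put $k=\lfloor Q/N\rfloor$.
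>
> **Repeat $p$ times:**
> 1. Let $\bar\Lambda$ be the current iterates. Choose a cheapest plan on $\bar\Lambda$ with at most $4k$ anchors.
> 2. Evaluate all $N$ gradients at each anchor, and form $g_1,\dots,g_M$ by (7).
> 3. For each $j$, start from $\lambda_j=\bar\lambda_j$. For $t=0,\dots,\lceil Q/M\rceil-1$, draw $n\sim w_j$ and set
> $$\lambda_j\leftarrow\Pi_{\mathcal K}\Big[\lambda_j+\frac{\nabla\mathcal D_n(\lambda_j)-\nabla\mathcal D_n(\bar\lambda_j)+g_j}{\epsilon\,(t+4\kappa^2)}\Big].$$

**Remark 1 (Connection with existing methods).** Step 3 is SVRG [7] with an estimated snapshot gradient, as in [15]. Each anchor holds a gradient table like that of SAGA. If the flows follow a tree, (7) is a multilevel estimator in the sense of [13]. The proof of Lemma 2 combines a duality like that for minimizing effective resistance [16] with the volume-sampling argument of [17]. Nuclear norms also bound the error of linear query strategies in differential privacy [18].

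**Remark 2 (Computational complexity).** For $Q\ge M$, a stage makes at most $4kN+2Q+2M\lceil Q/M\rceil\le10Q$ calls. Step 1 makes none. It may use any plan meeting the bound of Lemma 2, such as the one constructed in Appendix A. We have not optimized its arithmetic cost.

## V. Optimality of Shared Stochastic Averaging

We first bound the error in terms of the true solutions, which the algorithm does not know.

**Theorem 1.** *Assume (as1)–(as3), and let $Q\ge\max\{N,\,56B\kappa^2M\}$. Algorithm 1 makes at most $10pQ$ calls, and with $k=\lfloor Q/N\rfloor$,*

$$\operatorname{err}^2\le\frac{24B\kappa^2}{MQ}\,\mathcal N_k(\Lambda^*)^2+\Big(\frac{28B\kappa^2M}{Q}\Big)^{p}\,\frac{\|\Lambda^0-\Lambda^*\|_F^2}{M}.\tag{8}$$

*Proof.* See Appendix B. ∎

The second term at least halves in each stage. We next show that the first term is unavoidable, whatever the shape of the solutions.

Call $\Lambda^*$ a *$\delta$-copy* of $Y$ if there is a configuration $\tilde\Lambda$, its *template*, such that

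$$\|\Lambda^*-\tilde\Lambda\|_F^2\le M\delta^2,\qquad\|y_j-y_l\|\le\|\tilde\lambda_j-\tilde\lambda_l\|\le2\|y_j-y_l\|\quad\forall j,l.\tag{9}$$

**Theorem 2.** *Fix $L$ and $\epsilon$ with $\kappa\ge4$, any weights satisfying (as3), any configuration $Y$, and $Q\ge\kappa^2M$. Put $k=1+\lceil512BQ/N\rceil$, and let*

$$0<\delta^2\le2^{-20}\,\frac{\kappa^2}{MQ}\,\mathcal N_k(Y)^2.\tag{10}$$

*There are a dimension $d$ and shifts $\theta_j$ for which the following holds, with $\mathcal K=\mathbb R^d$ or $\mathcal K=\mathbb R^d_+$. For every solver making at most $Q$ calls, there is an instance satisfying (as1) and (as2) whose solutions form a $\delta$-copy of $Y$ and on which $\operatorname{err}\ge2\delta$.*

*This remains true if the solver is told $Y$ and the centroid of the template. If $y_j=\sum_nw_{jn}z_n$ for some vectors $z_n$, all shifts can be taken to be zero.*

*Proof.* See Appendix C. ∎

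By Lemma 1 and (10), these instances satisfy $\frac12\mathcal N_k(Y)\le\mathcal N_k(\Lambda^*)\le3\,\mathcal N_k(Y)$. Thus, for fixed $B$, the bound (10) matches the first term of (8) up to constant factors in the error and the budget. If the weight vectors are linearly independent, every $Y$ is obtained by reweighting alone.

To express the result as a number of calls, fix the weights, $L$ and $\epsilon$. Let $Q^*(Y,\delta)$ be the least number of calls that guarantees $\operatorname{err}\le\delta$ on all instances whose solutions form a $\delta$-copy of $Y$. The dimension, $\mathcal K$ and the shifts are arbitrary, and the solver is given the centroid of the template. Define

$$\mathcal C(Y,\delta):=\min_{k\ge1}\Big\{Nk+\frac{\kappa^2\,\mathcal N_k(Y)^2}{M\delta^2}\Big\}.\tag{11}$$

**Corollary 1.** *Assume (as1)–(as3) and $\kappa\ge4$. Let $R$ be the root-mean-square distance of the points of $Y$ from their centroid. There are universal constants $c,C>0$ such that, for every integer $p\ge1$,*

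$$\frac cB\,\mathcal C(Y,\delta)-N-\kappa^2M\ \le\ Q^*(Y,\delta)\ \le\ CBp\Big[\mathcal C(Y,\delta)+\kappa^2M\Big(2+\frac R\delta\Big)^{2/p}\Big].$$

*Proof.* For the upper bound, start every scenario at the projection of the centroid onto $\mathcal K$. The initial error is at most $2R+\delta$. Lemma 1 gives $\mathcal N_k(\Lambda^*)\le2\,\mathcal N_k(Y)+M\delta$. Let $Q$ be $400B$ times the bracket, rounded up. Then $\lfloor Q/N\rfloor$ is at least a minimizer in (11), and (8) is at most $(192+48+112)\delta^2/400<\delta^2$.

For the lower bound, apply Theorem 2 with $Q=\max\{Q^*,\kappa^2M\}$. Condition (10) must fail. Using the corresponding $k$ in (11) gives $\mathcal C\le2N+512BQ+2^{20}Q$, and the claim follows. ∎

Fix $B$, and suppose that $\mathcal C$ is at least a large constant multiple of $N+\kappa^2M$. Taking $p\asymp\log(2+R/\delta)$ determines $Q^*$ within that logarithmic factor. If also $\mathcal C\ge\kappa^2M(R/\delta)^\gamma$ for a fixed $\gamma>0$, a constant $p$ suffices, and $Q^*\asymp\mathcal C$.

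**Remark 3 (Doubling the budget).** For regular configurations, the number of stages contributes only additively. Let $Q/N$ be a power of two, and suppose that $\mathcal N_k(\Lambda^*)\le\alpha\,\mathcal N_{2k}(\Lambda^*)$ whenever $2k\le Q/N$, with $\alpha\ge1$. Let $Q_0$ be the least number of the form $2^iN$, $i\ge0$, that is at least $112\alpha^2B\kappa^2M$, and assume $Q_0\le Q$.

Run $p$ stages with budget $Q_0$, and then double the budget in each stage until it reaches $Q$. In the one-stage recursion (15), halving the budget multiplies the first term by at most $2\alpha^2$, while the contraction factor is at most $1/(4\alpha^2)$. By induction, (8) holds with $4^{-p}$ as its transient factor, using at most $20Q+10pQ_0$ calls.

The nonlinear maps in (4) reflect the nonlinearity of the gradients. When the gradients are affine, these maps are not needed.

**Theorem 3.** *Suppose that all $\mathcal D_n$ are known to be quadratic on $\mathbb R^d$.*

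*(a) A variant of Algorithm 1 satisfies Theorem 1 with $\mathcal T_k(\Lambda^*)$ in place of $\mathcal N_k(\Lambda^*)$.*

*(b) Theorem 2 holds for quadratic instances with $\mathcal T_k(Y)$ in place of $\mathcal N_k(Y)$, and the template is an affine image of $Y$.*

*Proof.* See Appendix D. ∎

## VI. Worked Examples

We now evaluate $\mathcal N_k$ for two kinds of configuration. By Lemma 1, the same orders hold for their bi-Lipschitz images.

**Proposition 1.**

*(a) If $r\le\|y_j-y_l\|\le r'$ for all $j\ne l$, then for $1\le k\le M$,*

$$(M-k)\,r/\sqrt2\le\mathcal N_k(Y)\le(M-k)\,r'.$$

*(b) Let $Y$ be the grid $(s/a)\{0,\dots,a-1\}^q$, with $M=a^q$ points. For $1\le k\le M/4$,*

$$\mathcal N_k(Y)^2\asymp s^2M\sum_{i=k+1}^Mi^{-2/q},$$

*with constants depending only on $q$.*

*Proof.* See Appendix E. ∎

**Separated scenarios.** Suppose that all solutions are at mutual distances of order $r$. This happens, for instance, when deleting different samples moves the prices by similar amounts in orthogonal directions. Part (a) gives

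$$\mathcal C\asymp\min\{N+\kappa^2Mr^2/\delta^2,\ MN\}.$$

In the worst case, such scenarios can share one gradient table and essentially nothing else. Leave-one-out weights are linearly independent, so this lower bound applies to leave-one-out validation without shifts.

**Parameter sweeps.** Suppose that the solutions form a $q$-dimensional grid of side $s$. Fix $B$, and let $Q$ lie between a large multiple of $N+\kappa^2M$ and a small multiple of $MN$. Once the transient is negligible, the optimal mean-square error has the following order.

| Parameters swept | Mean-square error |
|---|---|
| $q=1$ | $\kappa^2s^2N/Q^2$ |
| $q=2$ | $\kappa^2s^2\log(MN/Q)/Q$ |
| $q\ge3$ | $\kappa^2s^2M^{1-2/q}/Q$ |

Remark 3 applies in each case. By contrast, an affine image of a grid has $\mathcal T_{q+1}=0$. For quadratic problems and $Q\ge(q+1)N$, only the transient in (8) remains.

For random data, the bound can be evaluated from $W:=[w_1,\dots,w_M]$ before any sample is seen.

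**Proposition 2.** *Let the $\mathcal D_n$ be i.i.d., let the weights be fixed, and let the shifts vanish. Assume that (as1)–(as3) hold almost surely. Let $\lambda^\circ$ maximize $\mathbb E\mathcal D_n$ over $\mathcal K$, and suppose that $\nabla\mathcal D_n(\lambda^\circ)$ has total variance $\sigma^2<\infty$. Then*

$$\mathbb E\,\mathcal N_{4k}(\Lambda^*)^2\le2(1+\kappa\sqrt B)^2\,\frac{\sigma^2}{\epsilon^2}\,\mathcal N_k(W)^2.$$

*Proof.* See Appendix F. ∎

We do not claim that Proposition 2 is tight for i.i.d. data.

## VII. Concluding Remarks

For smooth, strongly concave problems with well-spread weights, the work that a family can share is governed by the geometry of its solutions. A budget of $Q$ gradients buys about $Q/N$ exact gradient tables. The remaining error is set by the cheapest flows from these tables to the other solutions, and in high dimension no first-order method improves on this in the worst case.

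Several cases remain open. Budgets below $\kappa^2M$ are not characterized. The hard instances are high-dimensional and are general concave functions, so a small or specially structured network may be easier. Finally, all scenarios are known in advance here, and we do not know the extra cost of answering an arbitrary family in its order of arrival.

## Appendix

Write $f_n:=-\mathcal D_n$ and $F_j:=-\hat{\mathcal D}_j$, so that all problems are minimizations.

We use one standard perturbation bound. Let $F$ and $F'$ be differentiable and convex, with minimizers $\lambda$ and $\lambda'$ over $\mathcal K$. If $F$ is $\epsilon$-strongly convex on $\mathcal K$, then

$$\epsilon\|\lambda'-\lambda\|\le\|\nabla F(\lambda')-\nabla F'(\lambda')\|.\tag{12}$$

Indeed, strong convexity and the two optimality conditions give

$$\epsilon\|\lambda'-\lambda\|^2\le\langle\nabla F(\lambda')-\nabla F(\lambda),\lambda'-\lambda\rangle\le\langle\nabla F(\lambda')-\nabla F'(\lambda'),\lambda'-\lambda\rangle.$$

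### A. Proof of Lemma 2

Let $\Phi$ be feasible in (4). Multiplying (5) by $\Phi^\top$ gives

$$\Phi^\top=P\Phi^\top+\sum_ea_e(\Phi b_e)^\top.$$

The first term has rank at most $|S|$. The second has nuclear norm at most the cost. By (3), this proves the first assertion, and it also shows that $\mathcal N_k$ is finite.

For the second assertion, assume $M>4k$, since otherwise every point can be an anchor. A cheapest plan exists: for each $S$, the vectors $a_e$ with $d_e>0$ range over an affine set, on which the cost is coercive.

We may also assume that all $d_e>0$. Otherwise, append to $y_j$ the $j$th unit vector of $\mathbb R^M$ multiplied by $\tau>0$. This does not decrease the cost of any plan, and it increases $\mathcal N_k$ by at most $M\tau$, by Lemma 1. Then let $\tau\to0$.

*Step 1: conductances.* For an $M\times M$ matrix $\Gamma\succeq0$, let $\psi(\Gamma)$ be the sum of the $M-k$ smallest eigenvalues of $\Gamma^{1/2}$. The square root is operator concave, and the sum of the smallest eigenvalues is concave and monotone. Hence $\psi$ is concave.

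With $\Gamma=\Phi^\top\Phi$, definition (4) maximizes $\psi(\Gamma)$ subject to $b_e^\top\Gamma b_e\le d_e^2$. These inequalities are strict at $\Gamma=0$. Lagrange duality therefore gives multipliers $\chi_e\ge0$ such that

$$E+\psi(\Gamma)-\operatorname{tr}(\mathcal L\Gamma)\le\mathcal N_k(Y)\qquad\forall\,\Gamma\succeq0,\tag{13}$$

where $E:=\sum_e\chi_ed_e^2$ and $\mathcal L:=\sum_e\chi_eb_eb_e^\top$.

Let $\ell_1\le\dots\le\ell_M$ be the eigenvalues of $\mathcal L$. We have $\ell_{k+1}>0$, since otherwise large multiples of the projector onto $\ker\mathcal L$ would violate (13). Put $H:=\sum_{i>2k}1/\ell_i$.

Choose $\Gamma^{1/2}$ to have the eigenvectors of $\mathcal L$, with eigenvalues $1/(2\ell_{\max\{i,2k\}})$. Then

$$\psi(\Gamma)=\frac k{2\ell_{2k}}+\frac H2,\qquad\operatorname{tr}(\mathcal L\Gamma)\le\frac k{2\ell_{2k}}+\frac H4.$$

By (13), $E+H/4\le\mathcal N_k(Y)$. Hence $EH\le\mathcal N_k(Y)^2$.

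*Step 2: anchors.* We follow [17]. Put $m:=M-4k$, and let $\mathsf e_i$ be the $i$th elementary symmetric polynomial in $\ell_1,\dots,\ell_M$. It equals the sum of the principal minors of $\mathcal L$ of order $i$. We have $\mathsf e_m>0$, because $\operatorname{rank}\mathcal L\ge M-k$.

For a nonsingular principal submatrix $\mathcal L_J$, Cramer's rule gives

$$\det\mathcal L_J\cdot\operatorname{tr}\mathcal L_J^{-1}=\sum_{j\in J}\det\mathcal L_{J\setminus\{j\}}.$$

Each set of size $m-1$ lies in $4k+1$ sets of size $m$. Averaging over $|J|=m$ with weights $\det\mathcal L_J$, we find a nonsingular $\mathcal L_J$ with

$$\operatorname{tr}\mathcal L_J^{-1}\le(4k+1)\,\mathsf e_{m-1}/\mathsf e_m.$$

Each index set of size $m-1$ omits at least $2k+1$ indices larger than $2k$. Its monomial therefore occurs at least $2k+1$ times in the expansion of $H\,\mathsf e_m$. Thus $H\,\mathsf e_m\ge(2k+1)\,\mathsf e_{m-1}$, and so $\operatorname{tr}\mathcal L_J^{-1}\le2H$.

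*Step 3: flows.* Let $S$ be the complement of $J$, and let $\mathcal G$ be $\mathcal L_J^{-1}$ padded with zeros. Put $a_e:=\chi_e\mathcal Gb_e$ and $P:=I-\mathcal G\mathcal L$. Then (5) holds, and the columns of $P$ in $J$ vanish. By Cauchy–Schwarz,

$$\operatorname{cost}^2\le E\sum_e\chi_e\|\mathcal Gb_e\|^2=E\operatorname{tr}(\mathcal G\mathcal L\mathcal G)=E\operatorname{tr}\mathcal L_J^{-1}\le2\,\mathcal N_k(Y)^2.\qquad∎$$

### B. Proof of Theorem 1

The number of calls was counted in Remark 2. Consider one stage, and condition on $\bar\Lambda$.

*The shared estimator.* Put $\zeta_j:=g_j-\nabla\hat{\mathcal D}_j(\bar\lambda_j)$. Edges with $p_e=0$ contribute nothing to (6), so $\mathbb E\zeta_j=0$. Since $\|\Delta_{n,e}\|\le Ld_e$, assumption (as3) gives

$$\sum_j\mathbb E\|\zeta_j\|^2\le\frac1Q\sum_{e:\,p_e>0}\frac{L^2d_e^2}{p_e}\sum_ja_e(j)^2\,N\|w_j\|^2\le\frac{BL^2}Q\operatorname{cost}^2.$$

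By Lemma 2 and then Lemma 1,

$$\sum_j\mathbb E\|\zeta_j\|^2\le\frac{4BL^2}Q\Big(\mathcal N_k(\Lambda^*)^2+M\|\bar\Lambda-\Lambda^*\|_F^2\Big).\tag{14}$$

*The inner loop.* Fix $j$, and condition also on $\zeta_j$. Let $\lambda'$ minimize $F_j(\lambda)-\zeta_j^\top\lambda$ over $\mathcal K$. By (12), $\|\lambda'-\lambda_j^*\|\le\|\zeta_j\|/\epsilon$. With $v':=\nabla F_j(\lambda')-\zeta_j$, optimality gives $\lambda'=\Pi_{\mathcal K}[\lambda'-\eta v']$ for every $\eta>0$.

Step 3 of the algorithm is $\lambda\leftarrow\Pi_{\mathcal K}[\lambda-\eta_tv]$, where

$$v:=\nabla f_n(\lambda)-\nabla f_n(\bar\lambda_j)-g_j,\qquad\eta_t:=\frac1{\epsilon(t+t_0)},\qquad t_0:=4\kappa^2.$$

The difference $v-v'$ is the sum of $\nabla f_n(\lambda)-\nabla f_n(\lambda')$ and the centered version of $\nabla f_n(\lambda')-\nabla f_n(\bar\lambda_j)$. Its mean is $\nabla F_j(\lambda)-\nabla F_j(\lambda')$. Its second moment is at most $2L^2\|\lambda-\lambda'\|^2+2L^2\|\bar\lambda_j-\lambda'\|^2$.

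Let $\rho_t$ be the mean-square distance to $\lambda'$ after $t$ steps. Nonexpansiveness of the projection and (as2) yield

$$\rho_{t+1}\le\Big(1-\frac2{t+t_0}\Big)\rho_t+\frac{2\kappa^2(\rho_t+\rho_0)}{(t+t_0)^2}.$$

We claim that $\rho_t\le\rho_0t_0/(t+t_0)$. This holds at $t=0$. If it holds at $t$, then $\rho_t\le\rho_0$, and so

$$\rho_{t+1}\le\rho_0t_0\,\frac{t+t_0-1}{(t+t_0)^2}\le\frac{\rho_0t_0}{t+t_0+1}.$$

Now $\rho_0\le2\|\bar\lambda_j-\lambda_j^*\|^2+2\|\zeta_j\|^2/\epsilon^2$ and $Q\ge16\kappa^2M$. The final iterate $\lambda_j^+$ therefore satisfies

$$\mathbb E\|\lambda_j^+-\lambda_j^*\|^2\le\frac{8\kappa^2M}Q\rho_0+\frac{2\|\zeta_j\|^2}{\epsilon^2}\le\frac{16\kappa^2M}Q\|\bar\lambda_j-\lambda_j^*\|^2+\frac{3\|\zeta_j\|^2}{\epsilon^2}.$$

*The recursion.* Summing over $j$, and using (14) and $B\ge1$, gives

$$\mathbb E\|\Lambda^+-\Lambda^*\|_F^2\le\frac{12B\kappa^2}Q\,\mathcal N_k(\Lambda^*)^2+\frac{28B\kappa^2M}Q\,\|\bar\Lambda-\Lambda^*\|_F^2.\tag{15}$$

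The last coefficient is at most $1/2$. Iterating $p$ times and dividing by $M$ proves (8). ∎

### C. Proof of Theorem 2

We add to $Y$ a bent copy of it, placed in hidden random directions. Each call will reveal only a noisy measurement of those directions.

Put $\beta:=1/8$ and $G:=\lfloor\kappa/2\rfloor$, so that $G\ge2$ and $G\ge\kappa/3$. We construct functions that are $(1/G)$-strongly convex and $2$-smooth. Multiplying them and the shifts by $\epsilon G$ then gives (as1) and (as2) without moving the solutions. We take $\mathcal K=\mathbb R^d$ until the end of the proof.

*Step 1: a bent configuration with a flat spectrum.* Define $\nu>0$ by

$$\frac{\beta^2G^2\nu^2}{16Q}=16M\delta^2.\tag{16}$$

By (10), $\nu\le\mathcal N_k(Y)/2$. Choose a feasible $\Phi\in\mathbb R^{M\times M}$ in (4) with $\mathcal T_k(\Phi)\ge\nu$.

Subtract the mean column. This is a change of rank at most one, so now $\mathcal T_{k-1}(\Phi)\ge\nu$.

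Next, cap all singular values at $\nu/(k-1)$. The nuclear norm remains at least $\nu$, because either the first $k-1$ singular values now sum to $\nu$, or the later ones are unchanged. Finally, scale down until the nuclear norm equals $\nu$.

Capping and scaling multiply $\Phi$ on the left by a contraction. We therefore obtain

$$\|\phi_j-\phi_l\|\le\|y_j-y_l\|,\qquad\sum_j\phi_j=0,\qquad\|\Phi\|_*=\nu,\qquad\|\Phi\|_F^2\le\frac{\nu^2}{k-1}.\tag{17}$$

*Step 2: a smooth function that encodes $\Phi$.* Put $\gamma:=\beta/(2G)$ and $\xi_j:=(y_j,\gamma\phi_j)$. We need a function $h$ with $2\beta$-Lipschitz gradient such that

$$\nabla h(\xi_j)=(0,-\beta\phi_j)\qquad\forall j.\tag{18}$$

We use the interpolation theorem of [19]. It states that finitely many values $C_j$ and gradients $C_j'$ at points $\xi_j$ are attained by a convex function with $L_0$-Lipschitz gradient if and only if

$$C_j-C_l-\langle C_l',\xi_j-\xi_l\rangle\ge\frac{\|C_j'-C_l'\|^2}{2L_0}\qquad\forall j,l.$$

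Take $L_0=2\beta$ and

$$C_j=\tfrac\beta2\|\xi_j\|^2-\tfrac{\beta\gamma}2\|\phi_j\|^2,\qquad C_j'=\beta\xi_j-(0,\beta\phi_j).$$

The left side minus the right side equals $\frac\beta4\big(\|\xi_j-\xi_l\|^2-\|\phi_j-\phi_l\|^2\big)$, which is nonnegative by (17). Subtracting $\frac\beta2\|\cdot\|^2$ from the interpolant gives a function $h$ that satisfies (18) and has $\beta$-Lipschitz gradient.

*Step 3: the instance.* Assign each sample $n$ to a group $r(n)\in\{1,\dots,G\}$, and let $\pi_{jr}:=\sum_{n:\,r(n)=r}w_{jn}$. A uniformly random assignment has $\sum_r\mathbb E(\pi_{jr}-1/G)^2\le\|w_j\|^2$. We can therefore fix an assignment with

$$\sum_j\|\phi_j\|^2\sum_r(\pi_{jr}-1/G)^2\le\frac BN\|\Phi\|_F^2.\tag{19}$$

Let $U_1,\dots,U_G$ and $V_1,\dots,V_N$ be independent $D\times M$ matrices with i.i.d. centered Gaussian entries of variance $1/D$. The integer $D$ will be large. Put

$$A_n:=G^{-1/2}U_{r(n)}+V_n.$$

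Write $y_j=\sum_nw_{jn}z_n+o_j$, taking all $o_j=0$ when this is possible. The variable is $\lambda=(u,v_1,\dots,v_G)$, with $u$ in the space of $Y$ and $v_r\in\mathbb R^D$. Set $\theta_j:=(o_j,0)$ and

$$f_n(\lambda):=\tfrac12\|u-z_n\|^2+\tfrac1{2G}\sum_r\|v_r\|^2+\tfrac12\|v_{r(n)}\|^2+h\big(u,A_n^\top v_{r(n)}\big).\tag{20}$$

The template is

$$\tilde\lambda_j:=(y_j,\tilde v_{j1},\dots,\tilde v_{jG}),\qquad\tilde v_{jr}:=\tfrac\beta2\,G^{-1/2}U_r\phi_j.$$

By (17), its centroid does not depend on the random matrices. Revealing it therefore gives no information about them.

Let $\mathcal E_D$ be the event that the Gram matrix of all $(G+N)M$ columns of the $U_r$ and $V_n$ is within $D^{-1/4}$ of the identity in operator norm. By Chebyshev's inequality, $\mathbb P(\mathcal E_D)\to1$. Below, $o(1)$ refers to $D\to\infty$ and is uniform on $\mathcal E_D$.

On $\mathcal E_D$ and for large $D$, we have $\|A_n\|^2\le2$. The last term of (20) then has $\frac12$-Lipschitz gradient, and it depends only on $(u,v_{r(n)})$. Hence $f_n$ is $(1/G)$-strongly convex and $2$-smooth. Moreover,

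$$\sum_r\|\tilde v_{jr}-\tilde v_{lr}\|^2\le\beta^2\|y_j-y_l\|^2,$$

so the distance inequalities in (9) hold.

*Step 4: the solutions are close to the template.* On $\mathcal E_D$, we have $A_n^\top\tilde v_{j,r(n)}=\gamma\phi_j+o(1)$. By (18), the $u$-component of $\nabla F_j(\tilde\lambda_j)$ is $o(1)$. Its $v_r$-component is, up to $o(1)$,

$$\Big(\frac1G+\pi_{jr}\Big)\tilde v_{jr}-\beta\sum_{n:\,r(n)=r}w_{jn}A_n\phi_j=\Big(\frac1G-\pi_{jr}\Big)\tilde v_{jr}-\beta\sum_{n:\,r(n)=r}w_{jn}V_n\phi_j.$$

Near-orthonormality of the columns gives

$$\|\nabla F_j(\tilde\lambda_j)\|^2=\beta^2\|\phi_j\|^2\Big(\frac1{4G}\sum_r(\pi_{jr}-1/G)^2+\|w_j\|^2\Big)+o(1).$$

Use strong convexity, (as3), (19) and (17). For large $D$,

$$\|\Lambda^*-\tilde\Lambda\|_F^2\le\frac{2G^2\beta^2B\nu^2}{N(k-1)}\le M\delta^2,\tag{21}$$

where the last step uses $k-1\ge512BQ/N$ and (16). Thus $\Lambda^*$ is a $\delta$-copy of $Y$ on $\mathcal E_D$.

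*Step 5: the template cannot be found.* Fix the solver's random seed, and run it on (20) for all values of the matrices. We may assume that it stops after at most $Q$ calls whatever answers it receives.

A call to sample $n$ at $(u,v_1,\dots,v_G)$ can be answered from two linear measurements. First measure $t=A_n^\top v_{r(n)}$. Then measure $A_n\omega$, where $\omega=\nabla_th(u,t)$ is known by then.

Let $\mathcal V\subseteq\mathbb R^D$ be the span of the vectors $v_{r(n)}$ used in all calls, so that $\dim\mathcal V\le Q$. Let $\Pi_n$ be the orthogonal projector onto the span of the vectors $\omega$ used with sample $n$. After the solver stops, also reveal $U_r^\top v$ and $V_n^\top v$ for all $r$, $n$ and $v\in\mathcal V$.

The coefficients of each measurement depend only on earlier outcomes. By induction on the measurements, the posterior is the Gaussian prior conditioned on the observed linear equations, with their coefficients regarded as fixed.

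Choose an orthonormal basis of $\mathcal V^\perp$. For $D\ge2Q$, it has at least $D/2$ elements. Both the prior and the equations split over these basis vectors. For one basis vector $b$, the only observations involving $U_r^\top b$ are

$$\Pi_n\big(G^{-1/2}U_r^\top b+V_n^\top b\big),\qquad r(n)=r.$$

The vector $G^{-1/2}U_r^\top b$ has prior covariance $I/(GD)$. The noises $V_n^\top b$ are independent, with covariance $I/D$. The posterior covariance of $G^{-1/2}U_r^\top b$ is therefore $H_r^{-1}/D$, where

$$H_r:=GI_M+\sum_{n:\,r(n)=r}\Pi_n.$$

Note that $\sum_r\operatorname{tr}H_r\le G^2M+Q\le2Q$.

The output is a function of the observations, so its conditional mean-square distance from $\tilde\Lambda$ is at least the posterior variance. Also,

$$\|\Phi\|_*\le\|H_r^{1/2}\|_F\,\|H_r^{-1/2}\Phi\|_F .$$

It follows that

$$\mathbb E\|\hat\Lambda-\tilde\Lambda\|_F^2\ge\frac{\beta^2}8\,\mathbb E\sum_r\operatorname{tr}(\Phi^\top H_r^{-1}\Phi)\ge\frac{\beta^2}8\,\mathbb E\sum_r\frac{\nu^2}{\operatorname{tr}H_r}\ge\frac{\beta^2G^2\nu^2}{16Q}=16M\delta^2.\tag{22}$$

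The last inequality is Cauchy–Schwarz. Averaging over the seed extends (22) to randomized solvers.

*Step 6: choosing one instance.* On $\mathcal E_D$, all template points lie in a ball about the origin whose radius does not depend on $D$. Project the outputs onto this ball. On $\mathcal E_D$, this cannot increase their distance from the template. Moreover, (22) applies to the projected solver.

The fourth moments of $\|\tilde\lambda_j\|$ are bounded uniformly in $D$. By Cauchy–Schwarz, the complement of $\mathcal E_D$ contributes $o(1)$ to the left side of (22) for the projected solver, uniformly over solvers.

Fix $D$ large. Some realization in $\mathcal E_D$ then satisfies $\mathbb E\|\hat\Lambda-\tilde\Lambda\|_F^2\ge9M\delta^2$ for the original solver, with the expectation taken over its seed. By (21) and Minkowski's inequality, $\operatorname{err}\ge3\delta-\delta=2\delta$.

Finally, on $\mathcal E_D$ all solutions lie in a fixed ball. Translating every $f_n$ by one deterministic vector places this ball inside the positive orthant. The same instances then prove the theorem for $\mathcal K=\mathbb R_+^d$. ∎

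### D. Proof of Theorem 3

(a) Take a singular value decomposition $\bar\Lambda=\sum_is_iu_ia_i^\top$. Since the gradients are affine,

$$\nabla\mathcal D_n(\bar\lambda_j)=\nabla\mathcal D_n(0)+\sum_ia_i(j)\big(\nabla\mathcal D_n(s_iu_i)-\nabla\mathcal D_n(0)\big).$$

Use this identity in place of (6). Compute the constant term and the terms with $i\le k$ exactly, using $(k+1)N\le4kN$ calls. Sample the remaining terms as in (7), treating term $i$ as an edge of length $s_i$ with the unit vector $a_i$.

The cost is then $\mathcal T_k(\bar\Lambda)$. By (3), it is at most $\mathcal T_k(\Lambda^*)+\sqrt M\,\|\bar\Lambda-\Lambda^*\|_F$. Hence (14) holds with $\mathcal T_k$ in place of $\mathcal N_k$, and the rest of Appendix B is unchanged.

(b) In Step 1 of Appendix C, start from a linear isometric copy of $Y$ in $\mathbb R^M$. That step then produces $\phi_j=K(y_j-\bar y)$, where $\|K\|\le1$ and $\bar y$ is the centroid of $Y$. In Step 2, take

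$$h(u,t):=-\beta\,t^\top K(u-\bar y)+\tfrac{\beta\gamma}2\|K(u-\bar y)\|^2.$$

This function satisfies (18), and its Hessian has norm at most $\beta(1+\gamma)\le2\beta$. The functions (20) are now quadratic, and the template is an affine image of $Y$. Steps 3–6 are unchanged. ∎

### E. Proof of Proposition 1

(a) The matrix $\Phi=(r/\sqrt2)I_M$ is feasible in (4), which gives the lower bound. For the upper bound, choose any $k$ anchors, connect each other point directly to one of them, and apply Lemma 2.

(b) Order the frequencies $\omega_1,\dots,\omega_M\in\{0,\dots,a-1\}^q$ by increasing norm. Then $\|\omega_i\|\asymp i^{1/q}$ for $i\ge2$. Put

$$Z_k:=\sum_{i>k}\|\omega_i\|^{-2}.$$

For $k\le M/4$, we have $Z_{2k}\asymp Z_k$. It suffices to show that $\mathcal N_k(Y)^2\asymp s^2MZ_k$.

*Upper bound.* The Laplacian of the nearest-neighbor grid graph has orthonormal eigenvectors $u_i$ with eigenvalues

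$$\ell_i=4\sum_{t=1}^q\sin^2\frac{\pi\,\omega_i(t)}{2a}\ge\frac{4\|\omega_i\|^2}{a^2}.$$

The graph has at most $qM$ edges, each of length $s/a$. Every feasible $\Phi$ therefore satisfies $\sum_i\ell_i\|\Phi u_i\|^2\le qMs^2/a^2$. By (3) and Cauchy–Schwarz,

$$\mathcal T_k(\Phi)^2\le\Big(\sum_{i>k}\|\Phi u_i\|\Big)^2\le\frac q4\,s^2MZ_k.$$

*Lower bound.* Put $\tau:=s/(2\pi\sqrt{Z_k})$, and consider the map

$$y\mapsto\Big(\tau\,\|\omega_i\|^{-2}\exp\big(2\pi\sqrt{-1}\,\omega_i^\top y/s\big)\Big)_{i>k}.$$

It is 1-Lipschitz. On the grid, the rows of the resulting complex matrix are orthogonal, so its singular values are $\tau\sqrt M\,\|\omega_i\|^{-2}$ for $i>k$.

Stacking the real and imaginary parts preserves distances and reduces each singular value by a factor of at most $\sqrt2$. Hence $\mathcal N_k(Y)\ge\tau\sqrt{M/2}\;Z_{2k}$, which has the required order. ∎

### F. Proof of Proposition 2

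Let $\varepsilon_n:=\nabla f_n(\lambda^\circ)-\mathbb E\nabla f_n(\lambda^\circ)$. By (12), $\epsilon\|\lambda_j^*-\lambda^\circ\|\le\|\sum_nw_{jn}\varepsilon_n\|$. Therefore

$$\mathbb E\|\lambda_j^*-\lambda^\circ\|^2\le\frac{B\sigma^2}{N\epsilon^2}.$$

The entries of $w_j-w_l$ sum to zero, so (12) and (as1) also give

$$\epsilon\|\lambda_j^*-\lambda_l^*\|\le\Big\|\sum_n(w_{jn}-w_{ln})\,\varepsilon_n\Big\|+L\sqrt N\,\|w_j-w_l\|\,\|\lambda_j^*-\lambda^\circ\|.$$

Consequently,

$$\big(\mathbb E\|\lambda_j^*-\lambda_l^*\|^2\big)^{1/2}\le(1+\kappa\sqrt B)\,\frac\sigma\epsilon\,\|w_j-w_l\|.$$

By Lemma 2, there is a deterministic plan with at most $4k$ anchors whose cost on $W$ is at most $\sqrt2\,\mathcal N_k(W)$. By the same lemma, its cost on $\Lambda^*$ is at least $\mathcal N_{4k}(\Lambda^*)$. Applying Minkowski's inequality to this cost proves the claim. ∎
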